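\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cB}{\mathcal{B}}
\renewcommand{\epsilon}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{Sparsity and obliviousness in multi-armed bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For the adversarial $n$-armed bandit with $s$-sparse signed losses, the best known regret bound is $O(\sqrt{sT\log(n/s)})$ and the best known lower bound is $\Omega(\sqrt{sT})$. We show that the right rate depends on the adversary. For large $T$, (i) against an oblivious adversary the factor $\sqrt{\log(n/s)}$ can be replaced by the fourth power of the iterated logarithm $\log^*(n/s)$, and (ii) against an adaptive adversary the factor $\sqrt{\log(n/s)}$ is necessary. The same strategy improves the $\sqrt{L\log n}$ bound of Bubeck, Cohen and Li to $\sqrt L(\log^*n)^4$, where $L$ bounds the sum of the squared norms of the losses. The main tool is an update rule which controls the density of an arm's score, at a cost that does not grow with the learning rate.
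\end{abstract}

\section{Introduction}
This paper is about the logarithmic factor in regret bounds for bandits with sparse losses. There are $n$ arms and $T\ge3$ rounds. In round $t$ an adversary picks $\ell_t\in[-1,1]^n$, while the player picks an arm $a_t$ and observes only $\ell_t(a_t)$. The pseudo-regret is
$$R_T=\max_{i\in[n]}\ \E\sum_{t=1}^T\big(\ell_t(a_t)-\ell_t(i)\big).$$
The adversary is \emph{oblivious} if the losses are fixed before the game, and \emph{adaptive} if $\ell_t$ may depend on $a_1,\dots,a_{t-1}$.

\medskip\noindent\textbf{Sparse losses.}
Suppose that each $\ell_t$ has at most $s$ nonzero entries. For nonnegative losses, \citet{KP16} proved an upper bound $O(\sqrt{sT\log(n/s)})$ and a lower bound $\Omega(\sqrt{sT})$. In that case some arm has total loss at most $sT/n$, so the first-order bounds of \citet{BS20} and \citet{Z26b} close the gap. This argument does not apply to signed losses. For those, \citet{BCL18} proved
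\begin{equation}\label{eq:bcl}
R_T\le10\sqrt{L\log n}+20n\log T\qquad\text{whenever}\quad\textstyle\sum_t\|\ell_t\|_2^2\le L .
\end{equation}
\citet{TIH23} removed the need to know the sparsity. \citet{NIKM25} obtained the leading term $\sqrt{sT\log(n/s)}$ for known $s$. To our knowledge this bound and \eqref{eq:bcl} are the best rates available, even against an oblivious adversary.

\medskip\noindent\textbf{Oblivious and adaptive adversaries.}
The two models are known to differ for switching regret with an unknown number of switches \citep{MZ21,Z26a}. Adaptivity is also used by \citet{CIM25} to obtain the tight logarithmic factor for bandits with expert advice.

\medskip
We show that for sparse losses the two models already differ for the ordinary regret. The known logarithmic factor is optimal against an adaptive adversary, and almost all of it can be removed against an oblivious one.

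\subsection{Main results}
Let $\log^*x$ be the number of times the logarithm must be applied to $x$ to reach a value at most $1$. As in \eqref{eq:bcl}, the parameters of the game are known to the player.

\begin{theorem}\label{th:obl}
Let $s\in[1,n]$ and $L>0$. There is a strategy such that, for every fixed sequence in $[-1,1]^n$ with
\begin{equation}\label{eq:budget}
\sum_{t=1}^T\max\big(\|\ell_t\|_2^2,\ s\|\ell_t\|_\infty^2\big)\le L,
\end{equation}
one has
$$R_T=O\Big(\big(1+\log^*(n/s)\big)^4\sqrt L+n\log^{27}(en/s)\log T\Big).$$
\end{theorem}

For $s=1$, condition \eqref{eq:budget} is exactly the hypothesis of \eqref{eq:bcl}. For $s$-sparse losses it holds with $L=sT$, and the leading term is $(1+\log^*(n/s))^4\sqrt{sT}$. This term dominates once $L$ exceeds $n^2$ by a polylogarithmic factor. We do not know whether the iterated logarithm can be removed. The constants are very large, so the theorem is a statement about minimax rates and not a practical proposal.

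\begin{theorem}\label{th:ada}
Let $s\ge1$ be an integer, $n\ge32s$ and $T\ge n^2\log(n/s)/s$. For every strategy there is an adaptive adversary, playing $s$-sparse vectors in $\{-1,0,1\}^n$, such that
$$R_T\ge\tfrac1{15}\sqrt{sT\log(n/s)} .$$
Conversely, some strategy has $R_T=O(\sqrt{sT\log(n/s)}+n\log T)$ against every adaptive adversary playing $s$-sparse vectors in $[-1,1]^n$.
\end{theorem}

Only the lower bound in Theorem~\ref{th:ada} is new. The upper bound is the rate of \citet{NIKM25}.

The new ingredient in Theorem~\ref{th:obl} is the update of Lemma~\ref{lem:jump} and its analysis through densities. Several other ingredients are borrowed. Exponential perturbations go back to \citet{KV05}. Monitoring a quantity with a random sample, which is replaced each time it triggers a change, is the sketch switching of \citet{BJWY20}. Pools whose management does not depend on the best expert appear in work on learning with little memory \citep{PZ23,PR23}. \citet{Z26a} also exploits obliviousness by letting randomized learners challenge a main learner on separate rounds, and by using their gains to pay for restarts.

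\subsection{Notation}
We work with gains $g_t=-\ell_t$. A \emph{policy} $d$ is a sequence of distributions $d_t$ on $[n]$, each known before round $t$. Arms are identified with constant policies. We write $G_{u,t}(d)=\sum_{u<r\le t}d_r\cdot g_r$ and $G_t=G_{0,t}$. Constants in $O(\cdot)$ are universal, and we set
$$K_1=\lceil\log(n/s)\rceil+2,\qquad h_*=1+\log^*(n/s).$$
A strategy is \emph{$(L,\lambda)$-good} if $\E\sum_{t\le\sigma}(g_t(i)-g_t(a_t))\le\lambda\sqrt L$ for every fixed sequence satisfying \eqref{eq:budget}, every arm $i$ and every stopping time $\sigma\le T$. Stopping times may depend on all the randomness drawn so far by the strategy. In upper bounds we assume $n\le T$ and $\sqrt L\le T$, since otherwise the trivial bound $2T$ suffices.

\section{Bandit theory preliminaries}

\subsection{Sharing the rounds}
Our strategies have several components, which obtain feedback through \emph{requests}. A request consists of a distribution $d$ on arms and a probability $r$. In each round at most one request is served, each with its own probability. When a request is served, the player draws $a_t\sim d$ and reports the gain only to the component that made the request. The \emph{estimate} attached to the request is $\hat g=g_t(a_t)\mathbf 1\{\text{served}\}/r$, whose conditional mean is $d\cdot g_t$.

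A round in which no request is served is \emph{idle}, and its feedback is discarded. If a distribution $\bar x_t$ dominates $\sum rd$ coordinatewise, the idle rounds can be filled so that $a_t\sim\bar x_t$.

\subsection{A master strategy with late arrivals}
We use the INF strategy of \citet{AB09}, with the log-barrier tail that provides soft exploration in \citet{BCL18}. Let $0<\gamma\le1/(8s)$, define $y_0\le0$ by $e^{\gamma y_0}=8\gamma s$, and let
$$\psi(y)=\frac{8\gamma}{1+\gamma(y_0-y)}\ \ (y\le y_0),\qquad
\psi(y)=\frac{e^{\gamma y}}s\ \ (y_0\le y\le0),\qquad
\psi(y)=\frac1{s(1-\gamma y)}\ \ (0\le y<1/\gamma).$$
The \emph{master} holds a set of policies, called experts, with scores $Y(e)$. Its \emph{level} $\mu(Y)$ is the number for which the weights $v(e)=\psi(Y(e)-\mu(Y))$ sum to one. Its policy $m$ is the corresponding mixture of the experts. It requests each expert with probability at least $v(e)/4$ and adds the estimate to the score. We write $\hat G_{u,t}(e)$ for the sum of these estimates over $(u,t]$.

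Let $\mu_0=0$, and let $\mu_t$ be the level just after the update of round $t$. New experts may then be \emph{inserted}. An expert inserted at time $t$ with \emph{offset} $o\ge0$ gets the score $\mu_t-o$. All scores are less than the level plus $1/\gamma$, so an expert inserted at time $u$ satisfies
\begin{equation}\label{eq:level}
\mu_t\ge\mu_u-o-1/\gamma+\hat G_{u,t}(e)\qquad(t\ge u).
\end{equation}

\begin{lemma}\label{lem:master}
Suppose that at most $N\le1/(8\gamma)$ experts are inserted, namely distinct arms and at most $P$ other policies, and that one is inserted at time $0$ with offset $o_0$. Suppose that $\sum_ee^{-\gamma o_e}\le sA$, and that $N$, $1/\gamma$ and the offsets are at most $T^{O(1)}$. If \eqref{eq:budget} holds almost surely then, even against an adaptive adversary,
$$\E\max_t|\mu_t-G_t(m)|=O\big(o_0+(1+A)/\gamma+\gamma(1+P)L+N\log T\big).$$
\end{lemma}

For example, insert all arms at time $0$ with offset $K_1/\gamma$, take $\gamma=\min(\sqrt{K_1/L},1/(8n))$, and play $m$. By \eqref{eq:level} and the lemma, the expected regret at any stopping time is
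\begin{equation}\label{eq:base}
O\big(\sqrt{K_1L}+n\log T\big).
\end{equation}

\begin{proof}
Let $\Psi(y)=\int_{y_0}^y\psi$ and $\Phi(Y)=\min_\mu\{\mu+\sum_e\Psi(Y(e)-\mu)\}$. The function $\Phi$ is convex with gradient $v$, and the minimum is attained at $\mu(Y)$. Moreover
$$-8\log(1+\gamma|y|)\le\Psi(y)\le\psi(y)/\gamma .$$
Let $B$ be the largest value of $8\log(1+\gamma|Y(e)-\mu(Y)|)$ during the game. The level is within $(1+\log N)/\gamma$ of the largest score, and the absolute values of the estimates have expected sum at most $NT$. Hence $\E B=O(\log T)$ by Jensen's inequality.

We always have $|\Phi-\mu|\le1/\gamma+NB$. After the insertions at time $0$, $\Phi$ lies between $-o_0-1/\gamma-NB$ and $A/\gamma$. Later insertions raise $\Phi$ by at most $A/\gamma$ in total (evaluate at the old level), and lower it by at most $NB$ in total (evaluate at the new level).

Suppose that the request for $e$ is served. The function $1/\psi$ is $\frac18$-Lipschitz and $|\hat g|\le4/v(e)$, so $\psi\le2v(e)$ along the step. Also $\psi'\le\gamma\psi(1+s\psi)$. Convexity and evaluation at the old level give
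$$0\le\Delta\Phi-v(e)\hat g\le\gamma v(e)(1+2sv(e))\hat g^2 .$$
Summed over $e$, the right side has conditional mean at most $4\gamma(\|g_t\|_2^2+(P+2s)\|g_t\|_\infty^2)$. Finally, the sum of the terms $v(e)\hat g$ differs from $G_t(m)$ by a martingale of variance at most $4L$. Doob's inequality and $\sqrt L\le1/\gamma+\gamma L$ finish the proof.
\end{proof}

\section{Sparsity bound against an oblivious adversary}
Sections~\ref{sec:obstacles} and~\ref{sec:intuition} explain the difficulty and the idea. Apart from Lemma~\ref{lem:jump}, they are informal and are not used later. Section~\ref{sec:strategy} defines the strategy, and the remaining subsections analyze it.

\subsection{Obstacles}\label{sec:obstacles}
Exponential weights with rate $\eta$ pays $\log(n)/\eta$ to raise the best arm's weight from $1/n$ to a constant, and $\eta L$ for the noise of the estimates. To save the logarithm one would like a much larger $\eta$ without the second cost. Changing the regularizer in the usual analysis cannot achieve this. That analysis remains valid against an adaptive adversary, where Theorem~\ref{th:ada} applies. The strategy must keep some state hidden from the losses. It must also hide this state from its own normalization, which could otherwise act as an adaptive adversary.

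\subsection{Intuition for the update rule}\label{sec:intuition}
Give an arm a position $y$, and pull it with probability $p(y)$. On observing the gain $g$, move it to the point $y'$ with $\int_y^{y'}p=g$. The gain collected from the arm is then exactly the change in $\int^yp$, however steep $p$ is. The position is a poor estimate of the cumulative gain, but the random step preserves Lebesgue measure. A slightly tilted version turns this invariance into a regret bound.

\begin{lemma}\label{lem:jump}
Let $\eta\ge1/C>0$ and $g\in[-1,1]$. Let $p:\R\to[2\eta,\infty)$ be smooth with $0\le p'\le\eta p$. The equation
$$\int_y^{y'}p(z)e^{(z-y')/C}\,dz=g$$
defines an increasing bijection $y'=F_g(y)$ of $\R$. It maps the measure $p(y)e^{y/C}dy$ to $(p(y)-g/C)e^{y/C}dy$, and it satisfies
$$|y'-y|\le\frac1\eta,\qquad\int_y^{y'}p\le g+\frac{2g^2}{Cp(y)} .$$
\end{lemma}

\begin{proof}
The equation can be written $\int_{-\infty}^{y'}(p(z)-g/C)e^{z/C}dz=\int_{-\infty}^yp(z)e^{z/C}dz$. Since $p\ge2/C$, this proves the first two claims.

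Let $\Delta=|y'-y|$. If $g\ge0$, then $g\ge Cp(y)(1-e^{-\Delta/C})$, so $e^{\Delta/C}\le1+2g/(Cp(y))$. This gives $\Delta\le1/\eta$, and the last claim follows from $\int_y^{y'}p\le ge^{\Delta/C}$.

If $g<0$, then $\int_{y'}^yp\le|g|$, so $p(y)-p(y')\le\eta\le p(y)/2$. Hence $\Delta\le2|g|/p(y)\le1/\eta$. The last claim follows from $\int_{y'}^yp\ge|g|e^{-\Delta/C}\ge|g|(1-\Delta/C)$.
\end{proof}

Suppose that the density of the position is at most $Ae^{y/C}$. One round then replaces $A$ by $A(1-g/C)$. An arm which gains much more than $C$ must therefore leave the negative half-line. The expected cost is $2g^2/C$ per round. Neither statement involves $\eta$, so we can take $\eta\approx\log(n)/C$.

The probabilities $p(y)$ must have a bounded sum, which we enforce by shifting all positions down. The shifts are computed from small random samples of arms, so with high probability they do not depend on the position of the best arm. Samples are accurate only when all weights are small, so an arm is promoted out of this \emph{pool} once its weight is no longer small. For $s=1$ only $\mathrm{polylog}(n)$ arms are promoted, and we apply the same construction to them. After about $\log^*n$ pools, few enough arms remain for the master. If the first pool falls far behind the master, its arms can be handed to a strategy with a weaker guarantee. This leads to a bootstrapping argument.

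\subsection{The strategy}\label{sec:strategy}
Let $L_0=(nK_1^{25}\log T)^2$. The strategy is built by iterating the following statement.

\begin{proposition}\label{prop:boost}
For a sufficiently large universal constant $c$ the following holds. Let $L\ge L_0$ and $\lambda\ge ch_*$. If there is a $(2L/\lambda,\lambda)$-good strategy $\cB$, then there is an $(L,ch_*^2\sqrt\lambda)$-good strategy.
\end{proposition}

If $\lambda\ge K_1$ this follows from \eqref{eq:base}, so assume $\lambda<K_1$. Set
$$\kappa=1/\lambda,\qquad C=\sqrt{\lambda L},\qquad M=2\lambda C,\qquad K_{h+1}=\lceil27\log K_h\rceil .$$
Let $H$ be the first index with $K_{H+1}\le\lambda$. For $h\le H$ we have $K_{h+1}/56\le\log(K_h/56)$, so $H\le h_*$.

There are at most $H$ successive \emph{phases}. Phase $k$ runs new pools numbered $k,\dots,H$, and starts with all its arms joining pool $k$. Phase $1$ starts with all $n$ arms. Pool $h$ takes a \emph{base} policy $b^h$ and produces the base $b^{h+1}$ of the next pool.

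\medskip\noindent\textbf{Pools.}
With $K=K_h$, pool $h$ has the parameters
\begin{gather*}
\eta=K/C,\qquad\rho=2\eta/\kappa,\qquad w=K^{-21}/s,\qquad\pi=K^{-6},\qquad\epsilon=K^{-2},\\
J=4K^5,\qquad\Lambda=J\epsilon/\eta=4K^2C,\qquad D=K^2C\log T .
\end{gather*}
Each member $i$ has a position $y(i)$ and a weight $x(i)=we^{\eta y(i)}$. The pool has a threshold $\theta=\theta^h$, initially $0$. To \emph{shift by $\delta$} means to add $\delta$ to $\theta$ and subtract it from the position of every member. A round has three steps.
\begin{enumerate}
\item Request each member $i$ with probability $p(y(i))$, where $p(y)=\kappa(\rho+we^{\eta y})$. Request $b^h_t$ with probability $K^{-2}$, and call the estimate $\hat b_t$.
\item If the request for a member $i$ is served, replace $y(i)$ by $F_{g_t(i)}(y(i))$. If the request for the base is served, shift by $\hat b_t$.
\item The arms just promoted from pool $h-1$ join. A joining arm gets the position $-C-E$, where $E$ is a fresh exponential variable of mean $C$. Then members with $y(i)\ge0$ are \emph{promoted}, and members with $y(i)\le-D$ are \emph{dropped}. In both cases they leave the pool.
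\end{enumerate}
Step 3 is also performed at the start of the phase, when the initial arms join pool $k$.

\medskip\noindent\textbf{Stages.}
Each pool of each phase has \emph{samples} $S_1,S_1',\dots,S_J,S_J'\subseteq[n]$. They are drawn independently before the game, by including each arm independently with probability $\pi$. The life of the pool is divided into stages. The weight of an arm that leaves is frozen until the end of the current stage. Let $X$ be the total weight and $X(S)=\pi^{-1}\sum_{i\in S}x(i)$, both including frozen weights.

Stage $j$ begins by erasing the frozen weights and shifting by
$$\delta_j=\eta^{-1}\min\big\{2\epsilon,\ (X(S_j')-1+\epsilon)_+\big\}.$$
It is completed as soon as $X(S_j)\ge1$, possibly at once. Stage changes take place between rounds. Quantities at time $t$ are recorded at the end of round $t$, before these changes. The pool \emph{overflows} if $X>1+2\epsilon^2$.

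Given multipliers $\omega(i)$, let $z(i)=\omega(i)(\rho+x(i))/(1+\epsilon)$ for members and $z(i)=0$ otherwise, and consider the policy
\begin{equation}\label{eq:policy}
z+(1-\|z\|_1)\,b^h_t .
\end{equation}
The \emph{exploration policy} $c^h$ is given by $\omega(i)=1$. The next base $b^{h+1}$ is given by $\omega(i)=\mathbf 1\{i\in S_j\}/\pi$ during stage $j$.

\medskip\noindent\textbf{The first base.}
In phase $k$, the base $b^k=q$ is an exponential weights policy on the members of pool $k$. Its scores are biased upwards, in the spirit of Exp3.P \citep{ACFS02}. With $K=K_k$, let $\alpha=1/(KC)$ and $w_0=K^{-3}/s$. Scores $Z(i)$ start at $0$, and $q(i)\propto e^{\alpha Z(i)}$. A separate request is made for each member, with probability $K^{-2}q(i)+2\alpha$, and $\hat g+\alpha\hat g^2$ is added to its score.

Two more rules apply at the end of step 3 of pool $k$. First, members with $Z(i)\le\theta^k-D$ are dropped. Second, all members with $q(i)>w_0$ are promoted as a batch, and $q$ is renormalized. The second rule is repeated until there is no such member, or until the number $Q$ of arms it has promoted in this phase reaches $4K/w_0$.

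\medskip\noindent\textbf{The master.}
One master, with $\gamma=\lambda/C$, runs throughout the game. Its experts are the following.
\begin{itemize}
\item An arm promoted from pool $H$ is inserted with offset $C$. An arm dropped from any pool is inserted with offset $C\log n$.
\item At the start of each phase, its policy $b^{H+1}$ is inserted with offset $C$. After the phase this expert plays a fixed arm.
\item At time $0$ and at the end of each phase, a fresh copy of $\cB$ is started. In each later round it draws an arm and requests it with probability $\kappa$. It is fed the gain if the request is served, and $0$ otherwise. Its policy, which is the conditional law of its next arm, is inserted with offset $C$.
\end{itemize}
The master requests the current $b^{H+1}$ with probability $v(e)/4+\kappa$, and the other experts with probability $v(e)/4$.

\medskip\noindent\textbf{End of a phase.}
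In statements about one phase, time is counted from its start, and $G_t$ and $\mu_t$ denote increments since then. Phase $k$ ends as soon as one of the following occurs:
\begin{enumerate}
\item[(a)] $\mu_t\ge\theta^k_t+M$;
\item[(b)] some pool completes its $J$-th stage;
\item[(c)] $Q\ge4K_k/w_0$, or pool $k$ is empty;
\item[(d)] some pool overflows.
\end{enumerate}
The arms left in pool $k$ are \emph{abandoned}. The members of the other pools are the initial arms of phase $k+1$. After phase $H$, only the master and the copies remain.

\medskip\noindent\textbf{The strategy is well defined.}
Since $C\ge nK_1^{25}\log T$ and $\lambda<K\le K_1$, every pool satisfies
\begin{equation}\label{eq:small}
\rho\le w,\qquad n\rho/\pi\le\epsilon^2,\qquad\eta K^2\le\epsilon^2/8,\qquad Jn\rho D/\pi\le C .
\end{equation}
Step 2 moves a position by at most $1/\eta$, so all weights are at most $ew$. Suppose that at most $se^K$ arms join the pool. Their weights on arrival then sum to at most $sw$. Hence a round increases $X$ by at most $\epsilon^2$, and $X\le2$ throughout. An arm promoted because of its position leaves a frozen weight of at least $w$. So the number of arms promoted from the pool is at most
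$$2J/w+(4K+1)sK^3\le sK^{27}\le se^{K_{h+1}} .$$
By induction, the supposition holds for every pool of every phase.

By \eqref{eq:small}, $\|z\|_1\le1$ in \eqref{eq:policy}. An arm is a member of at most one pool at a time, so all entries of $b_t^h$ are at most $2K_h^{-3}$. Thus, conditionally on the past,
\begin{equation}\label{eq:basevar}
\E\,\hat b_t^2\le2\|g_t\|_2^2/K .
\end{equation}

The player's distribution is
\begin{equation}\label{eq:play}
\bar x_t=m_t+\sum_d\beta_d\,(d_t-m_t).
\end{equation}
The sum runs over the following policies of the current phase: each $c^h$, with coefficient $(1+\epsilon)\kappa$; each $b^h$ for $k\le h\le H$, with coefficient $2K_h^{-2}$; $b^{H+1}$, with coefficient $\kappa$; and each member of pool $k$, with coefficient $2\alpha$. It also includes each copy started so far, with coefficient $\kappa$. The coefficients sum to at most $8H\kappa\le1/4$. Hence $\bar x_t$ dominates the requests, and each round is idle with probability at least $1/2$.

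\subsection{Proof of Theorem \ref{th:obl}}
We first deduce the theorem from Proposition~\ref{prop:boost}. Let
$$\lambda_*=c^2h_*^4,\qquad\lambda_j=\lambda_*K_1^{2^{-j}},\qquad L_{j+1}=\lambda_jL_j .$$
We claim that an $(L,\lambda_j)$-good strategy exists for every $L\ge L_j$. For $j=0$ this follows from \eqref{eq:base}. The proposition gives the induction step, because $ch_*^2\sqrt{\lambda_j}=\lambda_{j+1}$.

Take $j=\lceil\log_2\log_2K_1\rceil$. Then $\lambda_j\le2\lambda_*$ and $L_j\le\lambda_*^jK_1^2L_0$. Since $h_*=O(\log K_1)$, we have $\lambda_*^{1+j/2}=O(K_1)$. The strategy for the budget $\max(L,L_j)$ therefore has regret at most $2\lambda_*\sqrt L+O(nK_1^{27}\log T)$. This is Theorem~\ref{th:obl}.

\medskip
The proposition rests on three lemmas about a single phase $k$, which are proved in Section~\ref{sec:lemmas}. The symbol $\cE$ denotes a nonnegative random variable of mean $O(C)$. It does not depend on $t$, and it may change from one occurrence to the next. We use $\cE_H$ in the same way for mean $O(HC)$. Fix an arm $i$, and let $\cU$ be the event that $i$ belongs to none of the samples of any phase. (The copies have their own independent randomness, which plays no part in $\cU$.)

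\begin{lemma}\label{lem:track}
On $\cU$, suppose that $i$ joins a pool at time $u$. Up to and including the time at which it leaves or the phase ends,
$$G_{u,t}(i)\le\theta_t-\theta_u+\cE .$$
If $i$ is dropped at time $t$ because of its position, then $C\log n$ can be subtracted from the right side.
\end{lemma}

\begin{lemma}\label{lem:pool}
Pool $h$ overflows with probability $O(K_h^{-2})$. Throughout the phase,
$$G_t(b^h)-\cE\le\theta^h_t\le G_t(b^h)+2\Lambda+\cE,\qquad\theta_t^h\le\min\big\{G_t(c^h),G_t(b^{h+1})\big\}+\cE .$$
If its $J$-th stage is completed at time $t$, then $G_t(b^{h+1})\ge G_t(b^h)+\Lambda-\cE$.
\end{lemma}

\begin{lemma}\label{lem:ref}
Let $K=K_k$. Outside an event of probability $O(1/K)$, whenever $i$ is still in pool $k$ at time $t$,
$$G_t(i)\le G_t(q)+3K^2C-Q_tw_0/\alpha .$$
If $i$ is dropped at time $t$ because of its score, then $G_t(i)\le\theta^k_t-C\log n+\cE$.
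\end{lemma}

\begin{proof}[Proof of Proposition \ref{prop:boost}]
Let $\sigma$ be a stopping time. We must show that $\E[G_\sigma(i)-G_\sigma(\bar x)]=O(H^2C)$.

\medskip\noindent\textbf{Step 1: the copies and the master.}
Let a copy with policy $d$ start at time $u$. We claim that, conditionally on everything drawn before it starts,
\begin{equation}\label{eq:copy}
\E\big[G_{u,\sigma}(i)-G_{u,\sigma}(d)\big]\le M .
\end{equation}
Choose the served request with one uniform variable per round, reserving a fixed interval of length $\kappa$ for this copy. The indicators $\xi_t$ that it is served are then i.i.d. Given all the randomness other than its own, the copy faces the fixed sequence $\xi_tg_t$, and $(\sigma-u)_+$ is a stopping time for it.

Each term of \eqref{eq:budget} is at most $n$. By Chernoff's bound, the sequence $\xi_tg_t$ satisfies \eqref{eq:budget} with budget $2\kappa L$, except with probability $e^{-\kappa L/(3n)}\le1/T$. So the expected regret of the copy on this sequence is at most $\lambda\sqrt{2\kappa L}+2\le\kappa M$. This regret equals $\kappa$ times the left side of \eqref{eq:copy}, which proves the claim.

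At most $Hse^\lambda$ arms are promoted to the master. So Lemma~\ref{lem:master} applies with $N\le4n$ and $A,P=O(H)$, and it gives
\begin{equation}\label{eq:mu}
|\mu_t-G_t(m)|\le\cE_H .
\end{equation}
During a phase, the master's estimates for $b^{H+1}$ have total variance at most $L/\kappa=C^2$. By \eqref{eq:level} and Doob's inequality, $G_t(b^{H+1})\le\mu_t+\cE$. Together with Lemma~\ref{lem:pool}, this shows that in the list
\begin{equation}\label{eq:chain}
G_t(q),\ \ \theta^k_t,\ \ G_t(b^{k+1}),\ \ \theta_t^{k+1},\ \ \dots,\ \ \theta_t^H,\ \ G_t(b^{H+1}),\ \ \mu_t
\end{equation}
each term is at most the next one plus $\cE$.

\medskip\noindent\textbf{Step 2: arm $i$ during one phase.}
Work on $\cU$. Apply Lemma~\ref{lem:track} in each pool that $i$ visits, and \eqref{eq:chain} at each promotion. While $i$ is in pool $h$, including the time at which it leaves, we get
\begin{equation}\label{eq:inpool}
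G_t(i)\le\theta_t^h+\cE_H\le\mu_t+\cE_H .
\end{equation}
If $i$ is dropped at time $t$, Lemmas~\ref{lem:track} and~\ref{lem:ref} improve this to $G_t(i)\le\mu_t-C\log n+\cE_H$.

If $i$ is abandoned at time $t$, we claim that $G_t(i)\le\mu_t-M+\cE_H$. By \eqref{eq:inpool}, events of probability $O(H/\lambda)$ can be absorbed in $\cE_H$. We may therefore ignore rule (d) and the exceptional event of Lemma~\ref{lem:ref}. Four cases remain.
\begin{itemize}
\item Under rule (a), the claim follows from \eqref{eq:inpool} with $h=k$.
\item Under rule (b) for a pool $h>k$, Lemma~\ref{lem:pool} gives a gap $\Lambda\ge M$ in \eqref{eq:chain} between $\theta^k_t$ and $\mu_t$.
\item Under rule (b) for pool $k$, we have $G_t(i)\le G_t(q)+3K_k^2C\le G_t(b^{k+1})-K_k^2C+\cE$.
\item Under rule (c), we have $Q_tw_0/\alpha\ge4K_k^2C$, so $G_t(i)\le G_t(q)-K_k^2C$.
\end{itemize}
In the last two cases we conclude with \eqref{eq:chain} and $K_k^2C\ge M$.

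\medskip\noindent\textbf{Step 3: the regret of the master.}
Return to global time. Let $u$ be the time at which $i$ is promoted from pool $H$, dropped or abandoned, with $u=\infty$ if this never happens. Set $a=0$, $C\log n$ or $M$ in these three cases. Summing Step 2 over the phases gives a nonnegative variable $\cE'$ of mean $O(H^2C)$ such that, on $\cU$,
$$G_t(i)\le\mu_t+\cE'\quad(t<u),\qquad G_u(i)\le\mu_u-a+\cE' .$$
Let $e$ be the expert that takes over at time $u$. It is arm $i$ in the first two cases, and the fresh copy in the third. On $\cU\cap\{u\le\sigma\}$, inequality \eqref{eq:level} gives
$$G_\sigma(i)-\mu_\sigma\le\cE'-a+o_e+1/\gamma+\big[G_{u,\sigma}(i)-\hat G_{u,\sigma}(e)\big].$$
This event is determined before $e$ starts. The bracket has conditional mean $0$ in the first two cases, and at most $M$ in the third by \eqref{eq:copy}. Hence $\E[(G_\sigma(i)-\mu_\sigma)\mathbf 1_{\cU}]=O(H^2C)$.

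There are at most $H^2$ pools, and $2J\pi\le8/\lambda$ for each of them. So $\P(\cU^c)\le8H^2/\lambda$. Conditionally on the samples, \eqref{eq:level} and \eqref{eq:copy} for the copy started at time $0$ bound the mean of $G_\sigma(i)-\mu_\sigma$ by $M+2C$. Thus $\cU^c$ also contributes $O(H^2C)$. With \eqref{eq:mu}, we obtain for every stopping time
\begin{equation}\label{eq:masterregret}
r(\sigma):=\E[G_\sigma(i)-G_\sigma(m)]\le O(H^2C).
\end{equation}

\medskip\noindent\textbf{Step 4: the cost of exploration.}
By \eqref{eq:play}, the player's regret is $r(\sigma)$ plus one term for each policy $d$. That term is $\beta_d$ times the expected lead of $m$ over $d$, over the rounds up to $\sigma$ in which $d$ appears in \eqref{eq:play}.

Consider phase $k$. Rule (a) and \eqref{eq:mu} give $G_t(m)\le\theta_t^k+M+\cE_H$. This includes the last round, because $\theta^k$ decreases by at most $K_k^2\le C$ in a round. By \eqref{eq:chain} and Lemma~\ref{lem:pool}, the lead of $m$ is at most $M+\cE_H$ over each $c^h$ and over each $b^h$ with $h>k$. Over $q$ it is at most $M+8K_k^2C+\cE_H$. Each of these $O(H)$ policies therefore costs $O(C)$.

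Next let $i'$ be an initial member of pool $k$, and let $t$ be the first time at which it leaves, the phase ends, or $\sigma$ is reached. If $t\ge1$, then $Z_t(i')\ge\theta^k_{t-1}-D-1/\alpha$. So in all cases $G_t(m)-Z_t(i')\le3D+\cE_H$. Its request probability is at least $2\alpha$, so $\E[Z_t(i')-G_t(i')]\le\frac12\sum_{r=1}^Tg_r(i')^2$. The members of pool $k$ thus cost $O(\alpha n(D+HC))+\alpha L=O(C)$ in total. All the phases together cost $O(H^2C)$.

Finally, let $u_0,\dots,u_H$ be the starting times of the copies, with the value $T$ for copies that never start. By \eqref{eq:copy}, copy $k$ costs at most $\kappa(M+r(u_k\wedge\sigma)-r(\sigma))$. The player's regret is therefore at most
$$\big(1-(H+1)\kappa\big)r(\sigma)+\kappa\sum_{k=0}^Hr(u_k\wedge\sigma)+O(H^2C),$$
and \eqref{eq:masterregret} concludes the proof.
\end{proof}

\subsection{Proofs of the three lemmas}\label{sec:lemmas}

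\begin{proof}[Proof of Lemma \ref{lem:track}]
Condition on the samples and on the history up to the moment at which $i$ joins, but not on its initial position.

\medskip\noindent\textbf{Step 1: removing the position of $i$.}
Define a \emph{shadow run} in which $i$ has no position in this pool. The pool does not request it in step 1, and it has no weight. If this is pool $k$, the arm keeps its score and its role in $q$. The shadow run stops when its phase ends, or when the rules for $q$ remove $i$. Let $I_t$ indicate that round $t$ of the shadow run is idle, and let $\iota_t\ge1/2$ be the conditional probability of this event.

Given the whole shadow run, define a position $y_t$ as follows. It starts at $-C-E$ and undergoes all the shifts. In each idle round, $F_{g_t(i)}$ is applied to it with probability $p(y)/\iota_t$. It is killed when step 3 finds it outside $(-D,0)$.

This construction is a coupling with the true run, up to and including the time at which $i$ leaves or the true phase ends. Indeed, the gains are fixed in advance and idle feedback is discarded. On $\cU$ the position of $i$ affects none of $X(S_j)$, $X(S_j')$ and $b^{h+1}$. It affects $c^h$, which only changes how idle rounds are filled. It also increases $X$, which can only end the true phase earlier.

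\medskip\noindent\textbf{Step 2: a density bound.}
Suppose that, given the shadow run, the surviving position has a sub-probability density at most $Ae^{y/C}$. Initially this holds with $A=e/C$. A shift by $\delta$ multiplies $A$ by $e^{\delta/C}$. By Lemma~\ref{lem:jump}, after an idle round the density at $y<0$ is at most
$$Ae^{y/C}\Big(1-\frac{p(y)}{\iota_t}+\frac{p(y)-g_t(i)/C}{\iota_t}\Big)=Ae^{y/C}\Big(1-\frac{g_t(i)}{C\iota_t}\Big).$$
Let $V_t=G_{u,t}(i)-(\theta_t-\theta_u)$. By induction, on the event of no killing before time $t$, the density of $y_t$ on $(-\infty,0)$ is at most
$$\frac eC\,e^{(y-V_t)/C}N_t,\qquad N_t=\prod_{u<r\le t}e^{g_r(i)/C}\Big(1-\frac{g_r(i)I_r}{C\iota_r}\Big).$$
Since $e^x(1-x)\le1$, the process $N_t$ is a nonnegative supermartingale for the shadow run. So for every stopping time $\tau$ of that run, every $a\le0$ and every $v\in\R$,
\begin{equation}\label{eq:tail}
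\P(\text{no killing before }\tau,\ y_\tau<a,\ V_\tau\ge v)\le e^{1+(a-v)/C}.
\end{equation}

\medskip\noindent\textbf{Step 3: conclusion.}
For $v>0$, take $a=0$ and let $\tau$ be the first time at which $V_t\ge v$. The process $V_t$ increases by at most $1+K^2\le C$ in a round. So if it reaches $v+C$ during the stay of $i$, the position has survived time $\tau$. By \eqref{eq:tail} this has probability at most $e^{1-v/C}$, which proves the first claim.

For the second claim, take $a=-D$ and $v=-C\log n$, and sum \eqref{eq:tail} over deterministic times. The probability of being dropped while $V_t\ge-C\log n$ is at most $e(T+1)nT^{-K^2}\le1/n$. On this event we add $C\log n$ to $\cE$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:pool}]
The history before the phase is independent of the samples of the phase. The policy $q$ and the pools $k,\dots,h$ are affected by the rest of the strategy only through the end of the phase. Let them run until one of their own rules (b)--(d) applies or the game ends. The true run is an initial segment of this one, so it suffices to prove the lemma for the longer run.

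In this run, $S_j'$ is independent of everything that precedes its use. The sample $S_j$ serves only to end stage $j$. We may therefore first generate the trajectory that follows the shift $\delta_j$ as if the stage were never completed, and draw $S_j$ afterwards.

\medskip\noindent\textbf{Step 1: the samples are accurate.}
If a sample $S$ is independent of the weights, Chebyshev's inequality gives
$$\P\big(|X(S)-X|>\epsilon^2\big)\le\frac{2ew}{\pi\epsilon^4}\le6K^{-7}.$$
Apply this to $S_j'$ before the shift, to $S_j$ after the shift, and to $S_j$ at the first moment of the generated trajectory at which $X\ge1+\epsilon^2$. Call the run \emph{accurate} if none of these deviations occurs. There are at most $3J$ of them, so accuracy fails with probability $O(K^{-2})$. A round increases $X$ by at most $\epsilon^2$, so in an accurate run the stage is completed before the pool can overflow.

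In an accurate run, $X(S_j')\le1+3\epsilon^2$ before the shift. Hence $\eta\delta_j=(X(S_j')-1+\epsilon)_+\le\epsilon+3\epsilon^2$. After the shift,
\begin{equation}\label{eq:start}
X(S_j)\le(1-\epsilon+\eta\delta_j+\epsilon^2)e^{-\eta\delta_j}+\epsilon^2\le1-\epsilon+O(\epsilon^2).
\end{equation}

Let $\Gamma_t\in[0,2\Lambda]$ be the sum of the shifts $\delta_j$ made before round $t$. By \eqref{eq:basevar} and Doob's inequality, in every run,
\begin{equation}\label{eq:theta}
|\theta_t-G_t(b^h)-\Gamma_t|\le\cE .
\end{equation}
This proves the first pair of inequalities.

\medskip\noindent\textbf{Step 2: gains pay for the growth of the weights.}
Let $d$ be $c^h$ or $b^{h+1}$. Let $\omega_t$ be its multipliers, set to zero after the run ends. We have $\E\,\omega_t(i')\le1$ for every arm $i'$. For $b^{h+1}$, the reason is that adding $i'$ to $S_j$ can only shorten stage $j$, so that
$$\P(i'\in S_j,\ \text{round $t$ is in stage }j)\le\pi\,\P(\text{round $t$ is in stage }j).$$

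Let $W(y)=\rho y+we^{\eta y}/\eta$, so that $W'=p/\kappa$. Let $\chi$ indicate that the pool's request for a member $i'$ is served. By Lemma~\ref{lem:jump} and $|\eta\hat b_t|\le1$, step 2 changes $W(y(i'))$ by at most
$$\Big[\frac{\chi\,g_t(i')}{\kappa}-(\rho+x(i'))\hat b_t\Big]+\Big[\frac{2\chi\,g_t(i')^2}{\kappa C\,p(y(i'))}+\eta\,x(i')\hat b_t^2\Big].$$
Multiply by $\omega_t(i')$ and sum over the members. The sum of the first brackets has conditional mean $(1+\epsilon)(d_t-b_t^h)\cdot g_t$. Its conditional second moment is $O(\|g_t\|_2^2/\kappa)$, by \eqref{eq:basevar} and because $\omega^2(\rho+x)\le2w/\pi^2\le1$. The second brackets are nonnegative, and their sum over all rounds has mean at most $2L/(\kappa C)+4\eta L/K=O(C)$. Hence the weighted sum of the changes of $W$ up to time $t$ is at most $(1+\epsilon)(G_t(d)-G_t(b^h))+\cE$.

We now telescope these changes within each stage. Let $A_j$ be the value of $\sum\omega(i')x(i')$ just after the shift $\delta_j$. Let $B_j$ be its value, frozen weights included, at the end of stage $j$, or at time $t$ for the current stage. Positions during a round are at least $-10D$. So the terms $\rho y$ contribute at least $-10Jn\rho D/\pi\ge-10C$, by \eqref{eq:small}. Joining arms account for at most $sw/(\pi\eta)\le C$. Therefore
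\begin{equation}\label{eq:wealth}
(1+\epsilon)\big(G_t(d)-G_t(b^h)\big)\ge\frac1\eta\sum_j(B_j-A_j)-\cE .
\end{equation}

\medskip\noindent\textbf{Step 3: the growth of the weights pays for the shifts.}
Take $d=b^{h+1}$. A completed stage has $B_j\ge A_j$, and the current stage has $B_j-A_j\ge-1$. In an accurate run, \eqref{eq:start} gives $B_j-A_j\ge\epsilon-O(\epsilon^2)$ for each completed stage, while $\eta\delta_j\le\epsilon+3\epsilon^2$. Note that $J\epsilon^2/\eta=\epsilon\Lambda=4C$. So in an accurate run the first term on the right of \eqref{eq:wealth} is at least $\Gamma_t-O(C)$. It is at least $\Lambda-O(C)$ if $J$ stages are completed.

Take $d=c^h$. We have $\delta_1=0$ and $A_1\le1$. For $j\ge2$, let $X_j$ be the total weight just before the shift $\delta_j$. Then $B_{j-1}-A_j\ge X_j(1-e^{-\eta\delta_j})\ge0$. In an accurate run, $\delta_j>0$ implies $X_j\ge1-2\epsilon$, so $B_{j-1}-A_j\ge(1-O(\epsilon))\eta\delta_j$. The first term on the right of \eqref{eq:wealth} is again at least $\Gamma_t-O(C)$.

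In an inaccurate run these lower bounds fail by at most $2\Lambda$, which has mean $O(K^{-2}\Lambda)=O(C)$. Dividing by $1+\epsilon$ loses at most $2\epsilon\Lambda=8C$. With \eqref{eq:theta}, the remaining claims follow.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:ref}]
The estimates used by $q$ satisfy $|\alpha\hat g|\le1/2$. For $|x|\le1/2$ we have $e^{-x-x^2}\le1-x$ and $e^{x+x^2}\le1+x+3x^2$. By the first inequality, $\exp(\alpha(G_t(i)-Z_t(i)))$ is a supermartingale during the stay of $i$ in pool $k$. Ville's inequality gives
\begin{equation}\label{eq:ville}
\P\Big(\max_t\big(G_t(i)-Z_t(i)\big)\ge v\Big)\le e^{-\alpha v}.
\end{equation}
The excess of this maximum over $D-C\log n$ has mean at most $KCe^{-(K-1)\log T}\le C$. This proves the second claim.

Let $\Sigma$ be the sum of $e^{\alpha Z}$ over the members, which is initially at most $se^K$. A round increases $\log\Sigma$ by at most $\sum_{i'}q(i')(\alpha\hat g(i')+3\alpha^2\hat g(i')^2)$. Departures do not increase it, and a batch of $l$ promotions decreases it by at least $lw_0$. So at every moment
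$$\log(\Sigma/s)\le K+\alpha(G_t(q)+\zeta)-Qw_0 ,$$
where $\zeta\ge0$ is the maximum of the martingale part plus the sum of the second-order terms. Its mean is at most $2K\sqrt L+3\alpha K^2L\le5KC$.

If $i$ is still a member at time $t$, it had $q(i)\le w_0$ at the last test. At most $1/w_0$ arms were promoted by that test. Since $\log(sw_0)\le-1$, we get
$$Z_t(i)\le K^2C+G_t(q)+\zeta-Q_tw_0/\alpha .$$
Markov's inequality gives $\zeta\le K^2C$ except with probability $5/K$. Applying \eqref{eq:ville} with $v=K^2C$ proves the first claim.
\end{proof}

\section{Sparsity bound against an adaptive adversary}
We prove Theorem~\ref{th:ada}. The upper bound is \eqref{eq:base} with $L=sT$. For the lower bound, the adversary puts its noise where the player is looking.

Let $x_t$ be the law of $a_t$ given the player's past actions and observations, and set
$$\epsilon=\sqrt{\frac{s\log(n/2s)}{10T}},\qquad u_t(i)=\min\Big\{1,\ \frac s2\Big(x_t(i)+\frac1n\Big)\Big\}.$$
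The assumption on $T$ gives $\epsilon\le s/(2n)\le u_t(i)$. Since $\sum_iu_t(i)\le s$, the adversary can draw a set of at most $s$ arms which contains each $i$ with probability $u_t(i)$. To do so, lay intervals of these lengths end to end, and select those that meet a uniformly shifted copy of the integers.

Arms outside the set have loss $0$. Under $\P_0$, each arm in the set has a uniformly random loss in $\{-1,1\}$. Under $\P_i$, the loss of arm $i$ instead has mean $-\epsilon/u_t(i)$ when $i$ is in the set. Thus, under $\P_i$,
\begin{equation}\label{eq:lbregret}
R_T=\epsilon\,\E_i\Big[T-\sum_{t=1}^Tx_t(i)\Big].
\end{equation}

Let $\tau_i$ be the last $t\le T$ with $\sum_{r\le t}x_r(i)\le T/(2s)$. It is a stopping time, because $x_{t+1}$ is known at time $t$. A random sign with mean $\delta$ has relative entropy at most $\delta^2$ with respect to a uniform sign. Also $x_t(i)/u_t(i)\le x_t(i)+2/s$. By the chain rule, the relative entropy of $\P_i$ with respect to $\P_0$, for the actions and observations up to $\tau_i$, is at most
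$$\E_i\sum_{t\le\tau_i}\frac{\epsilon^2x_t(i)}{u_t(i)}\le\frac{5\epsilon^2T}{2s}=\frac14\log\frac n{2s}.$$

At most $2s$ of the events $\{\tau_i<T\}$ hold simultaneously, so $\frac1n\sum_i\P_0(\tau_i<T)\le2s/n$. Let $\bar p=\frac1n\sum_i\P_i(\tau_i<T)$. The binary relative entropy is convex and satisfies $\mathrm{kl}(a,b)\ge a\log(1/b)-\log2$. Data processing therefore gives
$$\bar p\,\log\frac n{2s}\le\frac14\log\frac n{2s}+\log2 .$$
Since $n\ge32s$, we get $\bar p\le1/2$. So some arm $i$ has $\sum_tx_t(i)\le T/2$ with $\P_i$-probability at least $1/2$. By \eqref{eq:lbregret} and $\log(n/2s)\ge\frac45\log(n/s)$, the corresponding adversary forces
$$R_T\ge\frac{\epsilon T}4\ge\frac1{15}\sqrt{sT\log(n/s)} ,$$
which proves Theorem~\ref{th:ada}.

\end{document}
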